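# The Price of Stopping Stochastic Gradient Descent at a Prescribed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen and Wu proposed to stop stochastic gradient descent (SGD) once the online confidence interval of every coordinate is short enough. Let $n_*$ be the run length one would choose if the limiting covariance were known. We ask how many further iterations are needed by a rule that sees only the iterates and keeps the nominal coverage in every coordinate. For step sizes $\eta i^{-\alpha}$, the local minimax answer is
$$(\sqrt2\,\mathcal B+o(1))\,\{n_*^{1+\alpha}/(\eta\log n_*)\}^{1/2}.$$
Here $\mathcal B$ is the error of the best band-limited majorant of the maximum function. It is positive exactly when several coordinates share the largest variance. For two such coordinates it is an explicit multiple of Bernstein's constant $0.2801\ldots$. One-pass rules come arbitrarily close to the bound. They must be poor estimators of $n_*$: every valid rule that tracks $n_*$ at the optimal rate of covariance estimation loses an unbounded factor.

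## 1 Introduction

Let $x^*\in\mathbb R^d$ minimize a strongly convex objective $F(x)=\mathbb E f(x,\xi)$. Given i.i.d. observations $\xi_i$, SGD computes
$$x_i=x_{i-1}-\eta_ig_i,\qquad g_i=\nabla f(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\alpha},\quad \tfrac12<\alpha<1 .$$
Write $A=\nabla^2F(x^*)$ and $S=\operatorname{Cov}\nabla f(x^*,\xi)$. The average $\bar x_n$ of the iterates satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$ with $\Sigma=A^{-1}SA^{-1}$ (Polyak and Juditsky, 1992).

Estimating $\Sigma$ from the iterates is by now well studied. Chen et al. (2020) used batch means, and Zhu, Chen and Wu (2023) made the method online, with error $O(n^{-(1-\alpha)/4})$. Wei et al. (2026) reduced the error to $n^{-(1-\alpha)/2}\sqrt{\log n}$. Ni and Huo (2026) obtained the minimax rate $n^{-(1-\alpha)/2}$ by regressing increments on iterates; see also Belomestny, Naumov and Samsonov (2026).

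One use of an online estimate is to decide when to stop. Following Jones et al. (2006), Zhu, Chen and Wu stop when all $d$ marginal intervals meet a tolerance, and they study this rule by simulation. First-order validity of fixed-width rules is a classical subject (Chow and Robbins, 1965; Glynn and Whitt, 1992), recently extended through subsampling by Blanchet, Glynn and Yang (2026). Confidence sequences give other ways to stop SGD (Xie et al., 2024; Aolaritei et al., 2026). To our knowledge, the number of iterations lost through not knowing $\Sigma$ has not been determined. For a single normal mean the corresponding loss is bounded (Simons, 1968; Woodroofe, 1977).

### 1.1 Problem formulation

Fix $q\in(0,1)$ and let $z$ be the $(1-q/2)$-quantile of $N(0,1)$. A *rule* is a stopping time $N$ of the iterates, possibly randomized. It is *valid* at tolerance $\varepsilon$ on a class of problems if, for every problem in the class,
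$$\mathbb P(|\bar x_{N,j}-x_j^*|\le\varepsilon)\ge1-q,\qquad j=1,\dots,d. \tag{1}$$
With $\Sigma$ known, the central limit theorem suggests the run length
$$n_*=\exp(\max_j\theta_j),\qquad \theta_j=\log(z^2\Sigma_{jj}/\varepsilon^2).$$
We call $\mathbb EN/n_*-1$ the *regret*. How small can the regret of a valid rule be?

The answer depends on whether the maximum defining $n_*$ is *tied*, that is, attained by several coordinates. The linear regression experiment of Zhu, Chen and Wu has $\Sigma=I$, so all its coordinates are tied. We obtain the following orders.

| Rule | $\mathbb EN-n_*$ |
|---|---|
| Batch-means rule, in a tied mean estimation model | $\gtrsim n_*^{(3+\alpha)/4}$ |
| Best valid rule, worst case near a tie | $\asymp n_*^{(1+\alpha)/2}/\sqrt{\log n_*}$, with exact constant |
| Best valid rule, away from ties ($\alpha\ge2/3$) | $n_*^{\alpha+o(1)}$ |

The second line is the main result. It holds for smooth strongly convex objectives when $\alpha>3/5$, and for quadratic losses when $\alpha>1/2$. The regret it gives is of smaller order than the minimax error for estimating $\Sigma$ itself.

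Several ideas come from earlier work. A maximum of normal means has no unbiased estimator, and removing bias inflates variance (Doss and Sethuraman, 1989; Hirano and Porter, 2012). Lepski, Nemirovski and Spokoiny (1999) estimate a nonsmooth functional through an unbiased estimate of a smooth approximation. Cai and Low (2011) found Bernstein's constant in the minimax risk for the $\ell_1$ norm of a normal mean vector. Three-stage sampling is due to Hall (1981), and our Bayesian bound on coverage follows Stein and Wald (1947). The contribution here is the link between stopping and band-limited approximation, with matching bounds over all stopping times.

### 1.2 Organization and notation

Section 2 constructs the rule, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm. Also $\operatorname{sym}M=(M+M^T)/2$ and $\max t=\max_jt_j$. The letter $Z$ denotes an independent standard normal variable or vector, and $\varphi,\Phi$ are the standard normal density and distribution function. Finally,
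$$\ell=\log(1/\varepsilon),\qquad T(k)=\frac{\eta k^{1-\alpha}}{1-\alpha}=\sum_{i\le k}\eta_i+O(1).$$

## 2 Online Approach

### 2.1 Estimating the marginal variances

The gradients $g_i=(x_{i-1}-x_i)/\eta_i$ can be read from the iterates. Over a window $a<i\le b$, let $\tilde x$ be the mean of the $x_{i-1}$ and put
$$\hat S=\frac1{b-a}\sum g_ig_i^T,\quad \hat G=\sum(x_{i-1}-\tilde x)(x_{i-1}-\tilde x)^T,\quad \hat C=\sum g_i(x_{i-1}-\tilde x)^T .$$
Let $\hat A$ be the symmetric solution of
$$\operatorname{sym}(\hat S^{-1}\hat A\hat G)=\operatorname{sym}(\hat S^{-1}\hat C). \tag{2}$$
This is a weighted, symmetric version of the regression of Ni and Huo (2026). If $\hat S$ or $\hat G$ is singular, or if $\hat A$ or $\hat S$ has an eigenvalue outside $[1/\ell,\ell]$, set $\hat A=\hat S=I$. Substituting $(\hat A,\hat S)$ into $\theta$ gives $\hat\theta$.

To describe its error, let $\Gamma$ solve $A\Gamma+\Gamma A=S$. On symmetric matrices with the trace inner product, the operator $\mathcal I(M)=\operatorname{sym}(S^{-1}M\Gamma)$ is self-adjoint and positive definite. The gradient of $\theta_j$ with respect to $A$ is
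$$D_j=-2\operatorname{sym}(A^{-1}e_je_j^T\Sigma)/\Sigma_{jj}.$$
Define
$$E_j=\mathcal I^{-1}D_j,\qquad V_{jk}=\operatorname{tr}(D_jE_k)=\operatorname{tr}(E_jS^{-1}E_k\Gamma). \tag{3}$$
The operator $M\mapsto\operatorname{sym}(A^{-1}M\Sigma)$ is also positive definite. Hence the $D_j$ are linearly independent and $V$ is positive definite. We will see that $\hat\theta$ is approximately $N(\theta,V/\{T(b)-T(a)\})$. For a set $J$ of coordinates, $V_J$ denotes the principal submatrix.

### 2.2 A band-limited maximum

The maximum of $\hat\theta$ is biased upward at a tie, and this bias becomes delay. To leading order, coverage and expected run length both depend on the *mean* of the estimated maximum. Its random error enters only through its square. It therefore pays to accept a much larger random error in return for a smaller bias.

For a positive definite $k\times k$ matrix $V$, let $\mathcal E_V$ consist of the real continuous functions on $\mathbb R^k$ of at most linear growth whose distributional Fourier transform is supported in $\{\omega:\omega^TV\omega\le1\}$. Put
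$$\mathcal B(V)=\inf\{b:\ \text{some }h\in\mathcal E_V\text{ has }0\le h(t)-\max t\le b\text{ for all }t\}.$$
By Lemma A.3 the infimum is attained, and it is positive exactly when $k\ge2$. For $k=2$,
$$\mathcal B(V)=\beta\sqrt{V_{11}+V_{22}-2V_{12}},\qquad\beta=0.28016\ldots \tag{4}$$
Here $\beta$ is Bernstein's constant, the uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most one (Varga and Carpenter, 1985; Lubinsky, 2007).

Fix an extremal $h$ for each $V$. For $\lambda\ge1$ let $h_\lambda(t)=h(\lambda t)/\lambda$. Let $H=H_{V,\lambda}$ be the function whose Fourier transform is $e^{\omega^TV\omega/2}$ times that of $h_\lambda$. Then
$$\mathbb EH(t+V^{1/2}Z)=h_\lambda(t)\in[\max t,\ \max t+\mathcal B(V)/\lambda]. \tag{5}$$

### 2.3 Stopping rule

> **Algorithm 1.** Input: a small tolerance $\varepsilon$ and a parameter $\kappa\in(0,1/4)$.
>
> 1. Run SGD to time $m_0=\lceil\varepsilon^{-2}\ell^{-4}\rceil$. From the window $(0,m_0]$ compute pilot estimates $\tilde A,\tilde S,\tilde\theta$. Set
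> $$\tilde J=\{j:\tilde\theta_j\ge\max\tilde\theta-1/\ell\},\qquad m_1=\lceil(1-1/\ell)e^{\max\tilde\theta}\rceil .$$
> Round $V_{\tilde J}(\tilde A,\tilde S)$ to a rational positive definite matrix $\tilde V$ within distance $\varepsilon$.
> 2. Continue to time $m_1$ and compute $\hat\theta$ from the window $(m_0,m_1]$. Set
> $$T'=T(m_1)-T(m_0),\quad\lambda=\sqrt{2\kappa\log T'},\quad H=H_{\tilde V,\lambda},\quad\varsigma=\frac1{\ell\sqrt{T'}}.$$
> 3. Stop at $N=\big\lceil\exp\{H(\sqrt{T'}\,\hat\theta_{\tilde J})/\sqrt{T'}+\varsigma\}\big\rceil$, truncated to $[m_1,2m_1]$.

The window sums need $O(d^2)$ memory and work per step. Equation (2) is solved twice and $H$ is evaluated once. The rounding only makes the choice of $h$ measurable. The rule uses no constants of the problem and no knowledge of which coordinates are tied.

## 3 Theoretical Results

### 3.1 Preamble: mean estimation model

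We first measure the delay of the original rule. Split the iterates into batches starting at $a_1=1$ and $a_m=\lfloor Cm^{2/(1-\alpha)}\rfloor$, the choice recommended by Zhu, Chen and Wu. Their non-overlapping estimate $\hat\sigma_{k,j}^2$ is $k^{-1}$ times the sum of the squared batch sums of $x_{i,j}-\bar x_{k,j}$, $i\le k$. Their rule is
$$N_{BM}=\min\{k:\ z\max_j\hat\sigma_{k,j}/\sqrt k+1/k\le\varepsilon\}.$$
They use a Student quantile in place of $z$, which can only delay stopping.

**Proposition 3.1.** Let $d\ge2$, $f(x,\xi)=|x-\xi|^2/2$ and $\xi\sim N(x^*,I)$. Then $\mathbb EN_{BM}/n_*-1\gtrsim n_*^{-(1-\alpha)/4}$ as $\varepsilon\to0$.

### 3.2 Assumptions

Fix positive constants $\mu,L$ and $(L_p)_{p\ge2}$. Let $\mathcal P$ be the class of problems satisfying the following conditions.

**Assumption 1.** $F$ is $\mu$-strongly convex and $C^4$. Its derivatives of orders two to four are bounded by $L$, and $|x_0-x^*|\le L$.

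**Assumption 2.** $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $S\succeq\mu I$. For all $p\ge2$ and all $x$,
$$\|\nabla f(x^*,\xi)\|_p\le L_p,\qquad\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|_p\le L_p|x-x^*|.$$

**Assumption 3.** If $\alpha\le3/5$, then $f(\cdot,\xi)$ is quadratic for every $\xi$.

Fix a pair $(A_0,S_0)$. We suppose that $\mathcal P$ contains the Gaussian problems
$$\nabla f(x,\xi)=A(x-x^*)-\xi,\qquad\xi\sim N(0,S_0),\quad x_0=0,\quad|x^*|\le L, \tag{6}$$
for all symmetric $A$ near $A_0$. At $(A_0,S_0)$, let $J$ be the set of coordinates maximizing $\theta_j$, and put $V_0=V_J$, $n_0=n_*$ and $T_0=T(n_0)$. Let $\mathcal P_\rho$ be the part of $\mathcal P$ where $|A-A_0|+|S-S_0|\le\rho$, and set
$$\operatorname{Reg}_\rho(N)=\sup_{\mathcal P_\rho}\,(\mathbb EN/n_*-1).$$

### 3.3 Minimax regret

**Theorem 3.2.** For all sufficiently small $\varepsilon$, Algorithm 1 is valid on $\mathcal P$. Uniformly on $\mathcal P$, its regret is $O((T_0\log T_0)^{-1/2})$ and $\mathbb E|N/n_*-1|\le T_0^{\kappa-1/2+o(1)}$. Moreover,
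$$\lim_{\rho\to0}\limsup_{\varepsilon\to0}\sqrt{T_0\log T_0}\,\operatorname{Reg}_\rho(N)\le\frac{\mathcal B(V_0)}{\sqrt{2\kappa}}.$$

The lower bound allows the rule to know $(A_0,S_0)$. It also allows $\bar x_N$ in (1) to be replaced by any function of the stopped path.

**Theorem 3.3.** Let $|J|\ge2$ and $\rho>0$. Any rules $N=N_\varepsilon$ that are valid on $\mathcal P_\rho$ satisfy
$$\liminf_{\varepsilon\to0}\sqrt{T_0\log T_0}\,\operatorname{Reg}_\rho(N)\ge\sqrt2\,\mathcal B(V_0).$$
If also $\sup_{\mathcal P_\rho}\mathbb E|N/n_*-1|=O(T_0^{\kappa-1/2})$ for some $\kappa\in(0,1/4)$, the right side can be replaced by $\mathcal B(V_0)/\sqrt{2\kappa}$.

Let $\mathcal R_\rho(\varepsilon)$ be the infimum of $\operatorname{Reg}_\rho$ over the rules valid on $\mathcal P_\rho$. Letting $\kappa\uparrow1/4$ in Theorem 3.2 and using $T_0\log T_0\sim\eta n_0^{1-\alpha}\log n_0$ gives the answer to our question.

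**Corollary 3.4.** If $|J|\ge2$, then, with the inner limit read as either $\liminf$ or $\limsup$,
$$\lim_{\rho\to0}\lim_{\varepsilon\to0}\sqrt{\eta\,n_0^{1-\alpha}\log n_0}\ \mathcal R_\rho(\varepsilon)=\sqrt2\,\mathcal B(V_0).$$

For example, $d=2$ and $A_0=S_0=I$ give $V_0=8I$, and the limit is $4\sqrt2\,\beta\approx1.585$.

**Remark 3.1 (Estimation versus stopping).** Suppose a valid rule has $\mathbb E|N/n_*-1|\le n_*^{-(1-\alpha)/2+o(1)}$ uniformly near a tie. This is the best rate for estimating $\Sigma$. Theorem 3.3 then applies with every $\kappa>0$, so the worst-case regret exceeds the minimax regret by a factor tending to infinity. To approach the minimax constant, the relative error of $N$ must be allowed to approach $n_*^{-(1-\alpha)/4}$. This is the rate of the original batch-means estimator, but the error must now have almost zero mean.

Without ties the price is much lower.

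**Theorem 3.5.** Let $|J|=1$, $\alpha\ge2/3$, and let $\rho$ be small. For every $\gamma\in(0,1/2)$, we have $T_0^{-1}\lesssim\mathcal R_\rho(\varepsilon)\lesssim T_0^{\gamma-1}$.

## 4 Conclusion and Future Work

When several coordinates must be certified, the worst-case cost of stopping SGD comes from the kink of the maximum function. Band-limited approximation determines this cost exactly.

The results are asymptotic in fixed dimension, and we make no claim about finite-sample gains. The extremal $h$ is not given in closed form, and we have not determined how $\mathcal B$ grows with the number of tied coordinates. For non-quadratic losses with $\alpha\le3/5$ the upper bound remains open. There the squared standardized bias of $\bar x_n$, of order $n^{1-2\alpha}$, is no longer negligible.

## Appendix A. Technical Lemmas

Write $n=n_*\asymp\varepsilon^{-2}$ and $T=T(n)\asymp n^{1-\alpha}$. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. All bounds are uniform over $\mathcal P$, on which $(A,S)$ stays in a compact set of positive definite pairs.

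An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^\gamma a$ is overwhelming for every $\gamma>0$. This holds when $\|X\|_p\le C_pa$ for all $p$, and it absorbs powers of $\ell$. By a union bound, such estimates hold simultaneously at all times up to $n^2$, and therefore at random times.

With $\delta_i=x_i-x^*$, decompose
$$g_i=A\delta_{i-1}+w_i-\zeta_i-v_i,\qquad\zeta_i=-\nabla f(x^*,\xi_i),\quad w_i=\nabla F(x_{i-1})-A\delta_{i-1}.$$
The $v_i$ are martingale differences. Let $Y_i^k=\prod_{l=i+1}^k(I-\eta_lA)$. Then
$$|Y_i^k|\le Ce^{-c(k-i)k^{-\alpha}},\qquad\sum_{i\le k}|Y_i^{k+1}|\le Ck^\alpha. \tag{7}$$

**Lemma A.1.** Put $\mathbf b=-\frac12A^{-1}\nabla^3F(x^*)[\Gamma]$. For $k\le n^2$,
$$\sum_{i\le k}\delta_{i-1}\delta_{i-1}^T=T(k)\Gamma+O_\prec(k^{(1-\alpha)/2}), \tag{8}$$
$$\sum_{i\le k}\delta_i=A^{-1}\sum_{i\le k}(I-Y_i^{k+1})\zeta_i+T(k)\mathbf b+O_\prec(k^{(1-\alpha)/2}+k^{\alpha-1/2}). \tag{9}$$
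In particular, $\sum_{i\le k}\delta_i\prec\sqrt k$.

*Proof.* For even $p$, expand $|\delta_{i-1}-\eta_ig_i|^p$. Strong convexity and Young's inequality give, for large $i$,
$$\mathbb E|\delta_i|^p\le(1-\mu\eta_i)\mathbb E|\delta_{i-1}|^p+C_p\eta_i^{1+p/2}.$$
Since $\eta_{i-1}/\eta_i=1+o(\eta_i)$, induction gives $\|\delta_i\|_p\le C_pi^{-\alpha/2}$. Hence $\|v_i\|_p\le C_pi^{-\alpha/2}$ and $\|w_i\|_p\le C_pi^{-\alpha}$. We bound martingales by Burkholder's inequality, and we use $\sum_{i\le k}i^{-3\alpha/2}\le Ck^{(1-\alpha)/2}$.

Sum the identity
$$\eta_i^{-1}(\delta_i\delta_i^T-\delta_{i-1}\delta_{i-1}^T)=-g_i\delta_{i-1}^T-\delta_{i-1}g_i^T+\eta_ig_ig_i^T .$$
Summation by parts shows that the left side is $O_\prec(1)$. If $G$ is the sum in (8), the right side is $-AG-GA+T(k)S+O_\prec(k^{(1-\alpha)/2})$. Inverting $G\mapsto AG+GA$ proves (8).

Next, solving the recursion gives
$$\sum_{i\le k}\delta_i=O(1)+\sum_{i\le k}Q_i(\zeta_i+v_i-w_i),\qquad Q_i=\eta_i\sum_{l=i}^kY_i^l .$$
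Since $\eta_{l+1}AY_i^l=Y_i^l-Y_i^{l+1}$ and $\eta_i-\eta_{l+1}\le\eta_i(l+1-i)/i$, (7) yields
$$Q_i-A^{-1}(I-Y_i^{k+1})=\sum_{l=i}^k(\eta_i-\eta_{l+1})Y_i^l=O(i^{\alpha-1}).$$
This difference contributes $O_\prec(k^{\alpha-1/2})$ to the sum over $\zeta_i$. Also $\sum Q_iv_i\prec k^{(1-\alpha)/2}$ and $\sum(Q_i-A^{-1})w_i\prec1$. Finally,
$$w_i=\tfrac12\nabla^3F(x^*)[\delta_{i-1}\delta_{i-1}^T]+O(|\delta_{i-1}|^3),$$
so (8) gives $-A^{-1}\sum w_i=T(k)\mathbf b+O_\prec(k^{(1-\alpha)/2})$. ∎

Let $\iota=1$ if $\alpha>3/5$ and $\iota=0$ otherwise. Put $r_1=T^{-1}+\iota n^{-\alpha/2}$, so that $r_1=O(T^{-3/4})$.

**Lemma A.2.** Consider a window with $m_0\le b\le n\ell^4$ and $a\le b/2$. Then $|\hat A-A|+|\hat S-S|\prec T^{-1/2}$ and
$$\hat\theta_j-\theta_j=-\frac1{T(b)-T(a)}\sum_{a<i\le b}\zeta_i^TS^{-1}E_j\delta_{i-1}+O_\prec(r_1).$$

Both windows of Algorithm 1 have this form for small $\varepsilon$, since the estimated $\Sigma$ has its spectrum in $[\ell^{-3},\ell^3]$.

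*Proof.* We first show $\hat S-S\prec r_1$. If $\iota=1$, this follows from $g_i+\zeta_i\prec i^{-\alpha/2}$. If $\iota=0$, then $g_i$ is affine in $\delta_{i-1}$. Thus $\mathbb E_{i-1}g_ig_i^T-S$ is a fixed linear function of $\delta_{i-1}$ plus $O(|\delta_{i-1}|^2)$. Lemma A.1 then gives $\hat S-S\prec n^{-1/2}\lesssim r_1$.

Lemma A.1 also gives $\tilde x-x^*\prec n^{-1/2}$ and $\hat G=\{T(b)-T(a)\}\Gamma+O_\prec(\sqrt T)$. Furthermore,
$$\hat C-A\hat G=\sum(w_i-\zeta_i-v_i)(x_{i-1}-\tilde x)^T=-\sum\zeta_i\delta_{i-1}^T+O_\prec(Tr_1).$$
Indeed, the centering and $\sum v_i\delta_{i-1}^T$ contribute $O_\prec(1)$, while $\sum w_i\delta_{i-1}^T\prec\iota(1+n^{1-3\alpha/2})$. The remaining martingale is $O_\prec(\sqrt T)$. Equation (2) therefore gives
$$\hat A-A=-\frac{\mathcal I^{-1}\operatorname{sym}(S^{-1}\sum\zeta_i\delta_{i-1}^T)}{T(b)-T(a)}+O_\prec(r_1).$$
On an overwhelming event the replacement by $I$ is not triggered. A Taylor expansion of $\theta_j$ finishes the proof. ∎

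**Lemma A.3.**

1. The infimum $\mathcal B(V)$ is finite and attained. It is positive exactly when $k\ge2$.
2. $\mathcal B$ is continuous, $\mathcal B(c^2V)=c\,\mathcal B(V)$ for $c>0$, and $\mathcal B(V_J)\le\mathcal B(V)$. Formula (4) holds.
3. The function $H-\max$ and the derivatives of $H$ of orders one to three are bounded by $C\lambda^Ce^{\lambda^2/2}$. This is uniform over compact sets of positive definite $V$.

*Proof.* (1) Convolve $\max$ with a real Schwartz kernel of integral one whose Fourier transform is supported in the ellipsoid. After adding a constant, this gives a finite $b$.

Now let $k_0$ be a Schwartz function whose Fourier transform equals one near the ellipsoid. Every admissible $h$ satisfies
$$\nabla h=(\nabla\max)*k_0+(h-\max)*\nabla k_0 .$$
So admissible functions with bounded $b$ are uniformly Lipschitz. Their locally uniform limits remain in $\mathcal E_V$, and the infimum is attained by the Arzelà–Ascoli theorem. Members of $\mathcal E_V$ are smooth, so $\mathcal B>0$ for $k\ge2$. For $k=1$ take $h(t)=t$.

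(2) Scaling follows by replacing $h$ with $ch(\cdot/c)$. Since $\mathcal B$ increases in the Loewner order, scaling implies continuity.

To delete coordinate $k$, average $h(t-se_k)$ over $s\in[K,2K]$ and take a subsequential limit as $K\to\infty$. On compact sets the derivative of the average in $t_k$ is $O(1/K)$. The limit is thus independent of $t_k$, and it exceeds $\max_{j<k}t_j$ by an amount in $[0,\mathcal B(V)]$. Its spectrum lies in the section $\omega_k=0$ of the ellipsoid. This proves the inequality for submatrices.

For $k=2$, average $h(t_1+s,t_2+s)-s$ in the same way. This reduces the problem to $h(t)=\{t_1+t_2+g(t_1-t_2)\}/2$, where $g$ has exponential type at most $\sigma=(V_{11}+V_{22}-2V_{12})^{-1/2}$. The least oscillation of $g(x)-|x|$ is $2\beta/\sigma$, which gives (4).

(3) Let $\chi$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Then $H=h_\lambda*k_1$, where $k_1$ has Fourier transform $e^{\omega^TV\omega/2}\chi(\omega^TV\omega-\lambda^2)$. This transform is supported in a ball of radius $C\lambda$, and each of its derivatives is at most $C\lambda^Ce^{\lambda^2/2}$. Integration by parts gives a bound of the same form for $\int(1+|y|)|\partial^ak_1(y)|\,dy$. Now use $\int k_1=1$, $\int\partial^ak_1=0$ for $a\ne0$, and $|h_\lambda(t-y)-\max t|\le|y|+\mathcal B(V)$. ∎

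The last lemma is Lindeberg's argument for martingales, as in Bolthausen (1982).

**Lemma A.4.** Let $X_1,\dots,X_k$ be martingale differences of fixed dimension, with conditional covariances $\Omega_i$. Let $\Omega\succeq0$ be deterministic and $s>0$. Then
$$\Big|\mathbb E\phi\Big(\sum X_i\Big)-\mathbb E\phi(\Omega^{1/2}Z)\Big|\le C\|\phi\|_{C^3}\Big\{\sum\mathbb E|X_i|^3+s+\mathbb P\Big(\Big|\sum\Omega_i-\Omega\Big|>s\Big)\Big\}.$$

*Proof.* Put $K_i=\Omega+sI-\sum_{l\le i}\Omega_l$. From the first index at which $K_i$ fails to be positive semidefinite, replace $X_i$ and $\Omega_i$ by zero. This change is predictable. On the event $|\sum\Omega_i-\Omega|\le s$ nothing is changed, and $|K_k|\le2s$.

Let $\phi_K(x)=\mathbb E\phi(x+K^{1/2}Z)$ and $S_i=\sum_{l\le i}X_l$. The matrix $K_i$ is predictable, and $K_{i-1}=K_i+\Omega_i$. Expanding $\phi_{K_i}$ at $S_{i-1}$ gives
$$|\mathbb E_{i-1}\phi_{K_i}(S_i)-\phi_{K_{i-1}}(S_{i-1})|\le C\|\phi\|_{C^3}\mathbb E_{i-1}|X_i|^3 .$$
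Sum over $i$. At both ends use $|\phi_{K+K'}-\phi_K|\le C\|\phi\|_{C^2}|K'|$ for $K'\succeq0$. ∎

## Appendix B. Proof of Main Theorems

### B.1 Proof of Theorem 3.2

**Step 1: The pilot.** Let $\mathcal G\in\mathcal F_{m_0}$ be the event that $(\tilde A,\tilde S)$ is within $T^{-1/4}$ of $(A,S)$. It is overwhelming by Lemma A.2. Since $N\le2n\ell^4$, we may restrict all expectations to $\mathcal G$.

On $\mathcal G$, the set $\tilde J$ contains every maximizer of $\theta$, and contains only indices with $\theta_j\ge\max\theta-2/\ell$. The matrix $\tilde V$ lies in a fixed compact set of positive definite matrices, and $\tilde V-V_{\tilde J}\prec T^{-1/2}$. Also $T'/T\to1$ and
$$\pi_0:=m_0/n\asymp\ell^{-4},\qquad\pi_1:=m_1/n=1-1/\ell+O(T^{-1/4}).$$
Put $\Lambda=T^\kappa$ and
$$r_2=n^{-\alpha/2}+\Lambda^2/T+\iota(\Lambda n^{-\alpha/2}+n^{1-2\alpha}).$$
Because $\kappa<1/4$, and $\alpha>3/5$ when $\iota=1$, we have $r_2=O(T^{-1/2-c})$ for some $c>0$.

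Let $t=\sqrt{T'}\theta_{\tilde J}$ and $R=N/n$, and define
$$W=\frac{H(\sqrt{T'}\hat\theta_{\tilde J})-\max t}{\sqrt{T'}}+\varsigma,\qquad\bar W=\frac{h_\lambda(t)-\max t}{\sqrt{T'}}+\varsigma .$$
The variable $W$ is polynomially bounded, and $W\prec\Lambda T^{-1/2}$ by Lemmas A.2 and A.3. So the truncation of $N$ is inactive on an overwhelming event, and
$$R=1+W+O_\prec(r_2),\qquad\varsigma\le\bar W\le\varsigma+\frac{\mathcal B(\tilde V)}{\lambda\sqrt{T'}}. \tag{10}$$

**Step 2: Approximate independence.** Fix a coordinate $j$. Let $U_0$ and $U_1$ be the sums of $(A^{-1}\zeta_i)_j/\sqrt{n\Sigma_{jj}}$ over $(0,m_0]$ and $(m_0,m_1]$. We claim that every $\mathcal F_{m_0}$-measurable function $\phi$ with $\|\phi\|_{C^3}\le\ell^C$ satisfies
$$\mathbb E[W\phi(U_1)]=\mathbb E[\bar W\phi(\sqrt{\pi_1-\pi_0}\,Z)]+O_\prec(r_2). \tag{11}$$
To see this, put
$$M_k=-T'^{-1/2}\sum_{m_0<i\le m_1}\zeta_i^TS^{-1}E_k\delta_{i-1},\qquad k\in\tilde J .$$
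By Lemmas A.2 and A.3, replacing $\sqrt{T'}\hat\theta_{\tilde J}$ by $t+M$ changes $W$ by $O_\prec(\Lambda r_1)=O_\prec(r_2)$.

Given $\mathcal F_{m_0}$, the vector $(M,U_1)$ is a martingale sum. By (3) and (8), the conditional covariances of the increments of $M$ sum to $\tilde V+O_\prec(T^{-1/2})$. Those of $U_1$ sum to $\pi_1-\pi_0$. The cross terms are bounded linear functions of $(nT')^{-1/2}\sum\delta_{i-1}\prec T^{-1/2}$. The third absolute moments sum to $O(1/T)$ in expectation.

Apply Lemma A.4 conditionally, with $s=n^\gamma T^{-1/2}$, to the function
$$(x,u)\mapsto\big[T'^{-1/2}\{H(t+x)-\max t\}+\varsigma\big]\phi(u),$$
cut off smoothly outside $|x|\le n^\gamma$. The cutoff has negligible effect, since both $M$ and its Gaussian counterpart are $O_\prec(1)$. The $C^3$ norm is at most $n^{2\gamma}\Lambda T^{-1/2}$, so the expected error is $O(n^{3\gamma}\Lambda/T)$. The two Gaussian components are independent. Hence (5) gives (11).

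**Step 3: Regret.** The bound on $\mathbb E|R-1|$ follows from (10). Taking $\phi=1$ in (11) gives
$$\mathbb ER-1=\mathbb E\bar W+O_\prec(r_2)\le\frac{\sup_{\mathcal G}\mathcal B(\tilde V)+o(1)}{\sqrt{2\kappa T\log T}}.$$
The numerator is bounded on $\mathcal P$. On $\mathcal P_\rho$, for small $\rho$ and $\varepsilon$, the event $\mathcal G$ implies $\tilde J\subset J$. Lemma A.3(2) now gives the stated limit.

**Step 4: Coverage.** Let $X=\sum_{i\le N}\delta_{i,j}/\sqrt{n\Sigma_{jj}}$. Since $\varepsilon\ge z\sqrt{\Sigma_{jj}/n}$, it suffices to show $\mathbb P(|X|\le zR)\ge1-q$.

Put $\tau=T\mathbf b_j/\sqrt{n\Sigma_{jj}}$, so that $\tau^2=O(\iota n^{1-2\alpha})$. The event $|R-1|\le1/(4\ell)$ is overwhelming and belongs to $\mathcal F_{m_1}$. On it, $R-\pi_1\ge1/(2\ell)$, so by (7) the matrices $Y_i^{N+1}$ with $i\le m_1$ are smaller than every power of $1/n$. Also $\tau(R-1)\prec r_2$. Thus (9) gives
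$$X=\tau+U_0+U_1+U_2+O_\prec(r_2),\qquad U_2=\sum_{m_1<i\le N}\frac{[A^{-1}(I-Y_i^{N+1})\zeta_i]_j}{\sqrt{n\Sigma_{jj}}}.$$
Given $\mathcal F_{m_1}$, the time $N$ is fixed. Then $U_2$ is a sum of independent centered variables, with variance $R-\pi_1+O(1/T)$.

Define $G(u,r)=\mathbb P(|u+\sqrt{r-\pi_1}\,Z|\le zr)$. For $|r-1|\le1/(4\ell)$, each derivative of $G$ is bounded by a power of $\ell$, as is the density of $\sqrt{r-\pi_1}\,Z$. Write $U=\tau+U_0+U_1$. The Berry–Esseen theorem for $U_2$, a Taylor expansion in $R$, and (10) give
$$\mathbb P(|X|\le zR)=\mathbb EG(U,1)+\mathbb E[W\,\partial_rG(U,1)]+O_\prec(r_2). \tag{12}$$

For the first term, apply Berry–Esseen to $U_1$ given $\mathcal F_{m_0}$. This replaces $U_1+\sqrt{1-\pi_1}\,Z$ by a normal variable with the deterministic variance $1-\pi_0$. Then apply Berry–Esseen to $U_0$. By symmetry of the interval,
$$\mathbb EG(U,1)=\mathbb P(|\tau+Z|\le z)+O_\prec(n^{-1/2})=1-q+O_\prec(r_2).$$

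For the second term, use (11) with $\phi(u)=\partial_rG(\tau+U_0+u,1)$. The conditional mean of $\phi(\sqrt{\pi_1-\pi_0}\,Z)$ is
$$\partial_r\,\mathbb P\big(|\tau+U_0+\sqrt{r-\pi_0}\,Z|\le zr\mid U_0\big)\Big|_{r=1}=z\varphi(z)+O(|\tau|+|U_0|+\pi_0).$$
The remainder has expectation $O(\ell^{-2})$. By (10), $c\,\ell^{-1}\le\sqrt T\,\bar W\le C\ell^{-1/2}$. So (12) is at least
$$1-q+(c\,\ell^{-1}-C\ell^{-5/2})T^{-1/2}-O_\prec(r_2).$$
This exceeds $1-q$ for small $\varepsilon$, uniformly on $\mathcal P$. ∎

### B.2 Proof of Theorem 3.3

Here $n=n_0$, $T=T_0$, and the $E_j$ are evaluated at $(A_0,S_0)$. For $t\in\mathbb R^J$, use the problems (6) with
$$A_t=A_0+T^{-1/2}\sum_{j\in J}(V_0^{-1}t)_jE_j .$$
All estimates below are uniform over $|t|\le\ell^2$. For these $t$ the problems lie in $\mathcal P_\rho$ once $\varepsilon$ is small, and (3) gives
$$\log\{n_*(t)/n\}=T^{-1/2}\max t+O(\ell^4/T). \tag{13}$$
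Draw $x^*$ from $N(0,\ell^{-2}I)$ conditioned on $|x^*|\le L$. Write $\bar{\mathbb P}_t,\bar{\mathbb E}_t$ for the resulting joint law and expectation. Put $R=N/n$ and $R_t=N/n_*(t)$.

**Step 1: What validity implies.** Let $\Psi(r)=2\Phi(z\sqrt r)-1$. Given $x^*$, the vectors $x_{i-1}-A_t^{-1}g_i$ are i.i.d. $N(x^*,\Sigma)$, and they generate the filtration of the iterates. Under the unconditioned prior, the posterior on $\{N=k\}$ is therefore normal, with covariance
$$(k\Sigma^{-1}+\ell^2I)^{-1}\succeq\Sigma/(k+C\ell^2).$$
Consider a coordinate attaining $n_*(t)$. Any interval of half-length $\varepsilon$ has posterior probability at most $\Psi(R_t)+C\ell/\sqrt n$. Conditioning the prior changes probabilities by $O(e^{-c\ell^2})$. So validity implies
$$\bar{\mathbb E}_t\psi(R_t)\ge-o(1/T),\qquad\psi(r):=\frac{\Psi(r)-\Psi(1)}{\Psi'(1)}.$$
The function $\psi$ is bounded and concave, with $\psi''(1)<0$. Hence $\psi(r)\le r-1-c\min\{(r-1)^2,|r-1|\}$. If $\operatorname{Reg}_\rho(N)\le\Delta$ with $\Delta\ge0$, it follows that
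$$-o(1/T)\le\bar{\mathbb E}_t\psi(R_t)\le\Delta,\qquad\bar{\mathbb E}_t\min\{(R_t-1)^2,|R_t-1|\}\le C\Delta+o(1/T). \tag{14}$$

Suppose that, along a sequence $\varepsilon\to0$, we may take $\Delta=b/\sqrt{T\log T}$ for a fixed $b>0$. Then (14) gives
$$\bar{\mathbb E}_t|R_t-1|\le CT^{\kappa-1/2} \tag{15}$$
with $\kappa=1/4$. In the second part of the theorem, (15) holds with the given $\kappa$. In both cases we must prove $b\sqrt{2\kappa}\ge\mathcal B(V_0)$. Put $\lambda=\sqrt{2\kappa\log T}$.

The function $s\mapsto\psi(e^s)$ has bounded second derivative, and $|r\psi'(r)-1|\le C|r-1|$. Expanding at $s=\log R_t$ and using (13)–(15), we get
$$-o(1)\le\lambda\{\sqrt T\,\bar{\mathbb E}_t\psi(R)-\max t\}\le b\sqrt{2\kappa}+o(1). \tag{16}$$

**Step 2: Analytic continuation.** Fix $K>1$. Let $\Xi$ be a statistic with $|\Xi|\le C$, determined by the first $\lfloor Kn\rfloor$ iterates and the randomization. Given $x^*$, the likelihood ratio of these iterates against $t=0$ has the form $\exp(t^Ts-t^TQt/2)$, where $s$ does not depend on $t$ and
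$$t^TQt=\sum_{i\le Kn}|S_0^{-1/2}(A_t-A_0)\delta_{i-1}|^2 .$$
By (3) and (8), $Q=K^{1-\alpha}V_0^{-1}+o(1)$ on an overwhelming event under each $\bar{\mathbb P}_t$. Define
$$u(t)=\sqrt T\,\bar{\mathbb E}_0\big[\Xi\,\mathbf 1\{Q\preceq KV_0^{-1}\}\,e^{t^Ts-t^TQt/2}\big].$$
The likelihood ratio has mean one for every real $t$, and $Q$ is bounded on the indicated event. So $u$ is entire. Taking the modulus inside the expectation, we obtain for real $y$ and $|t|\le\ell^2$
$$u(t)=\sqrt T\,\bar{\mathbb E}_t\Xi+O(1/n),\qquad|u(t+\mathrm iy)|\le e^{Ky^TV_0^{-1}y/2}\sqrt T\,\bar{\mathbb E}_t|\Xi|. \tag{17}$$

**Step 3: Long runs do not help.** Fix $1<K_1<2$ and $K_2\ge3$. Split $\psi(R)=\Xi_1+\Xi_2+\Xi_3$ according to whether $R\le K_1$, $K_1<R\le K_2$, or $R>K_2$. By (13)–(15),
$$\sqrt T\,\bar{\mathbb E}_t|\Xi_1|\le Ce^{\lambda^2/2},\qquad\sqrt T\,\bar{\mathbb E}_t|\Xi_2|\le\frac C\lambda,\qquad\sqrt T\,\bar{\mathbb E}_t|\Xi_3|\le\frac{C'}{\lambda K_2}.$$
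Here $C'$ does not depend on $K_1$ or $K_2$. Let $u_1,u_2$ be the functions of Step 2 for $(\Xi_1,K_1)$ and $(\Xi_2,K_2)$. By (17) and Cauchy's estimate, $|\nabla u_2|\le C/\lambda$ on $|t|\le1$.

Set $h_\varepsilon(s)=\lambda\{u_1(s/\lambda)+u_2(0)\}$. From (16), for each fixed real $s$,
$$-C'/K_2-o(1)\le h_\varepsilon(s)-\max s\le b\sqrt{2\kappa}+C'/K_2+o(1). \tag{18}$$
Write $|y|_*^2=K_1y^TV_0^{-1}y$. For real $|s|\le\lambda\ell^2$, (16) and (17) also give
$$|h_\varepsilon(s)|\le C(1+|s|),\qquad|h_\varepsilon(s+\mathrm iy)|\le C\lambda\exp\Big(\frac{\lambda^2}2+\frac{|y|_*^2}{2\lambda^2}\Big). \tag{19}$$

**Step 4: The limit is band-limited.** Take real $s,y$ with $|s|\le\lambda$ and $|y|_*=1$. Consider
$$w\mapsto\frac{h_\varepsilon(s+wy)\,\exp(\mathrm iw-w^2/\lambda^4)}{w+\mathrm i(1+|s|)}$$
on the rectangle $|\operatorname{Re}w|\le\lambda^3$, $0\le\operatorname{Im}w\le\lambda^2$. Since $\lambda^2\asymp\ell$, (19) applies throughout the rectangle. The function is bounded by a constant on each edge:

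- On the bottom edge, this follows from the first bound in (19).
- On the top edge, $|h_\varepsilon|\le C\lambda e^{\lambda^2}$, $|e^{\mathrm iw}|=e^{-\lambda^2}$, and the denominator has modulus at least $\lambda^2$.
- On the vertical edges, $|h_\varepsilon e^{\mathrm iw}|\le C\lambda e^{\lambda^2/2}$ and $|e^{-w^2/\lambda^4}|\le e^{1-\lambda^2}$.

Apply the maximum principle at purely imaginary $w$. For all real $|s|\le\lambda$ and $|y|_*\le\lambda^2$, it gives
$$|h_\varepsilon(s+\mathrm iy)|\le C(1+|s|+|y|)\,e^{|y|_*}.$$
By Montel's theorem, a subsequence converges to an entire function $h$ satisfying this bound everywhere.

The function $|y|_*$ is the support function of the ellipsoid $\{\omega^TV_0\omega\le K_1\}$. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), an entire function with such a bound has its Fourier transform supported in that ellipsoid. Thus $h\in\mathcal E_{V_0/K_1}$, and (18) yields
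$$b\sqrt{2\kappa}+2C'/K_2\ge\mathcal B(V_0)/\sqrt{K_1}.$$
Let $K_2\to\infty$ and $K_1\downarrow1$. ∎

### B.3 Proof of Theorem 3.5

For the upper bound, run Algorithm 1 with margin $\varsigma=T'^{\gamma-1}$. On $\mathcal P_\rho$, the event $\mathcal G$ implies $\tilde J=J$, so $H(t)=t$ and $\bar W=\varsigma$. Section B.1 therefore applies with $\Lambda=1$. For $\alpha\ge2/3$ this gives $r_2=O(1/T)$. The regret is $O(T^{\gamma-1})$, and the coverage is at least $1-q+cT^{\gamma-1}-O_\prec(1/T)$, which exceeds $1-q$.

For the lower bound, suppose that valid rules have regret at most $\Delta=o(1/T)$ along a sequence. Equations (13) and (14) did not use $|J|\ge2$. They imply that $\sqrt T(R-1)\to t$ in $\bar{\mathbb P}_t$-probability for $t=0,1$. The event $\{\sqrt T(R-1)\le1/2\}$ thus has probability tending to one under $\bar{\mathbb P}_0$ and to zero under $\bar{\mathbb P}_1$.

This event is determined by the first $2n$ iterates and the randomization. The Kullback–Leibler divergence between the two laws of these observations is at most $CT^{-1}\sum_{i\le2n}\bar{\mathbb E}_0|\delta_{i-1}|^2=O(1)$. This is a contradiction. ∎

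## Appendix C. Proof of Proposition 3.1

Checking more coordinates only delays stopping, so take $d=2$. Here $A=S=I$ and $\mathbf b=0$. Note that $N_{BM}\ge1/\varepsilon$.

Fix a coordinate and a time $k\in[1/\varepsilon,2n]$. There are $M\asymp T(k)^{1/2}$ batches, with lengths $n_m=O(k/M)$. Define
$$W_m=\sum_{a_m\le i<a_{m+1}}(1-Y_i^{a_{m+1}})\zeta_i+\sum_{a_{m-1}\le i<a_m}Y_i^{a_m}\zeta_i ,$$
with the second sum empty for $m=1$. These variables are centered, jointly Gaussian and 1-dependent. By (7), $\mathbb EW_m^2=n_m+O(a_m^\alpha)$.

By (7) and (9), the sum of the $\delta_i$ over a complete batch differs from $W_m$ by $O_\prec(\sqrt k\,T(k)^{-1/2-c})$, for some $c\in(0,1/8)$. Now $\sqrt k\,\hat\sigma_k$ is the Euclidean norm of the centered batch sums. So these differences change $\hat\sigma_k$ by $O_\prec(T(k)^{-1/4-c})$.

Three further terms each contribute $O_\prec(1/M)$ to $\hat\sigma_k^2$:

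- The last batch, whose sum is $O_\prec(\sqrt{k/M})$.
- The centering, since $\bar x_k-x^*\prec k^{-1/2}$ and $\sum n_mW_m\prec k^{3/2}/M$.
- The variance corrections, since $Mk^{\alpha-1}\asymp1/M$.

Consequently,
$$\hat\sigma_{k,j}^2=1+X_{k,j}/k+O_\prec(T(k)^{-1/4-c}),\qquad X_{k,j}=\sum_{a_{m+1}\le k}(W_{m,j}^2-\mathbb EW_{m,j}^2).$$
Summing odd and even batches separately gives $X_{k,j}/k\prec T(k)^{-1/4}$. Hence $N_{BM}/n-1\prec T^{-1/4}$.

Times within $O_\prec(nT^{-1/4})$ of $n$ span $O_\prec(T^{1/4})$ batches. Over this range $X_{k,j}/k$ therefore varies by $O_\prec(T^{-3/8})$. The stopping condition there reads $k/n\ge\{1+O(\varepsilon)\}\max_j\hat\sigma_{k,j}^2$, so
$$N_{BM}/n-1=\max(X_{n,1},X_{n,2})/n+O_\prec(T^{-1/4-c}). \tag{20}$$

The variables $X_{n,1}$ and $X_{n,2}$ are independent and centered. Squares of centered jointly Gaussian variables have nonnegative covariance, so
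$$\operatorname{Var}X_{n,j}\ge2\sum_m(\mathbb EW_m^2)^2\gtrsim n^2T^{-1/2}.$$
The $L^1$ and $L^2$ norms of quadratic polynomials in Gaussian variables are equivalent, with universal constants. Therefore
$$\mathbb E\max(X_{n,1},X_{n,2})=\tfrac12\mathbb E|X_{n,1}-X_{n,2}|\gtrsim nT^{-1/4}.$$
Take expectations in (20), using $N_{BM}\ge0$ on the exceptional event. Since $T^{-1/4}\asymp n^{-(1-\alpha)/4}$, the proposition follows. ∎
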